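\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\renewcommand{\thealgo}{\Alph{algo}}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{Score iterations for maxentropic Markov chains\\ under convex information on the stationary distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with the computation of the Markov chain of maximum entropy rate on a strongly connected graph, when the stationary distribution is only known to lie in a closed convex set containing a positive vector. For a single prescribed distribution, Bolzern, Colaneri and De Nicolao show that a recursion on Luce scores converges to an equilibrium if and only if the distribution is consistent with the graph. We extend this theorem by coupling the same recursion with one relative-entropy projection per step, with no inner loop and no parameter to tune. The equivalence then holds, with geometric convergence, for every polytope and in particular for partially prescribed probabilities. It holds for every set of the above kind if the graph has unique normalized scores. On any strongly connected graph and for any such set, the transition matrices converge to the maxentropic one as soon as some irreducible chain is compatible with the data, even if it must leave some edges unused. If no chain is compatible, a certificate is obtained in finitely many steps. Finally, for consistent data and unique normalized scores, a second algorithm converges globally with asymptotic factor at most the second singular value of the maxentropic chain, whatever the convex set.
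\end{abstract}

\section{Introduction}

A Markov chain is often known only through its graph and some facts about its long-run behavior. A standard way to select one transition matrix from such data is to maximize the entropy rate. With the graph alone, this gives the maximum entropy random walk \cite{Parry,Burda}. When the stationary distribution is also prescribed, it gives the chains used in robotic surveillance \cite{George}. These obey Luce's choice axiom \cite{Luce}, like the chains used for ranking in \cite{Kumar}.

Our starting point is the work of Bolzern, Colaneri and De Nicolao \cite{BCD}. Their Theorem~1 concerns a fully prescribed distribution. It states that a recursion on the Luce scores converges to an equilibrium from every positive initialization if and only if the distribution is consistent with the graph. For partially prescribed probabilities, they place the recursion inside a search over a scalar parameter, with a matrix inversion for each value of the parameter. No analogue of Theorem~1 is proved for this nested procedure.

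With a fully prescribed distribution, the recursion is Sinkhorn's algorithm \cite{Sinkhorn,Qu}, whose behavior is well understood. Convergence is geometric for consistent data, and the asymptotic factor is a squared singular value \cite{Soules,Knight,Qu}. The sharp rate on the boundary of the consistent set is $1/k$ \cite{Wang}, and infeasible data are treated in \cite{Baradat,Hayashi}. We claim nothing new in this setting.

Less is available when the distribution is uncertain. Under linear constraints, the optimal chain is given by the Perron--Frobenius eigenvectors of a tilted matrix \cite{Justesen,Csiszar,Dixit}. The multipliers can be found by an outer optimization that solves an eigenvector problem at each step \cite{Sei}. The problem is also a convex program in the edge flows, so general solvers apply, and single-loop primal-dual methods exist for the related constrained Markov decision processes \cite{Ding}. These methods do not reduce to the score recursion. The known extensions of Sinkhorn's algorithm address other problems. Those of \cite{Benamou,Chizat} minimize a relative entropy plus convex functions of the marginals, and that of \cite{Ballu} keeps the marginals fixed. In contrast, the negative entropy rate is a relative entropy plus a \emph{concave} function of the unknown marginal.

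The contribution of this paper is to carry Theorem~1 of \cite{BCD} from one distribution to a convex set $\mathcal C$ of distributions. First, we keep the score recursion unchanged and move its target by one projection per step, with a self-tuning gain. If $\mathcal C$ is a polytope, or if the graph has unique normalized scores, the resulting system converges to an equilibrium if and only if $\mathcal C$ is consistent, and it then converges geometrically. Polytopes include partially prescribed, interval-valued, aggregated and ranked probabilities. Second, we go beyond the case in which an equilibrium exists. The transition matrices converge to the optimum whenever an irreducible chain is compatible with $\mathcal C$, and the absence of any compatible chain is certified in finite time. Third, for consistent $\mathcal C$ and unique normalized scores, we give a globally convergent algorithm with asymptotic factor at most $\sigma$, where $\sigma^2$ is the factor that Sinkhorn's algorithm would have if the optimal distribution were given in advance.

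Several ingredients are borrowed. The geometric mean of marginals in our projection step comes from barycenter algorithms \cite{Benamou}. Its reading as an extrapolation, and the quadratic term of our Lyapunov-like function, follow primal-dual splitting \cite{Chambolle,Condat}. The gain is adapted in the spirit of low-gain integral control \cite{Logemann} and of \cite{Duchi}, and the geometric rate is deduced from an error bound as in \cite{Luo}.

Section 2 fixes the setting, and Section 3 characterizes the optimal chain by its scores. Section 4 contains the main algorithm and its convergence theorem, while Section 5 treats graphs with unique normalized scores. Open points are listed in Section 6, and the Appendix proves the error bound.

\medskip\noindent
\emph{Notation.} Ratios, exponentials and logarithms of vectors are entrywise, and $\odot$ is the entrywise product. The symbol $\|\cdot\|$ denotes the largest modulus of an entry, and $D(p\|q)=\sum_ip_i\log(p_i/q_i)$. The letter $C$ denotes positive constants that may change from line to line and never depend on the iteration index.

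\section{Preliminaries}

Let $\Gamma\in\{0,1\}^{M\times M}$, $M\ge2$, be an irreducible adjacency matrix. Aperiodicity is not required. We write $\bar{\mathcal S}(\Gamma)$ for the row-stochastic matrices that vanish outside the edges, and $\mathcal S(\Gamma)$ for those that are also positive on every edge. The open and closed probability simplices are $\Delta$ and $\bar\Delta$. For $\pi\in\bar\Delta$ and $Q\in\bar{\mathcal S}(\Gamma)$, let
$$
H(\pi,Q)=-\sum_i\pi_i\sum_jq_{ij}\log q_{ij}.
$$
This is the entropy rate when $Q^\top\pi=\pi$.

An \emph{information set} is a closed convex set $\mathcal C\subset\bar\Delta$ that meets $\Delta$. A pair $(\pi,Q)\in\mathcal C\times\bar{\mathcal S}(\Gamma)$ is \emph{admissible} if $Q^\top\pi=\pi$, and the problem is to maximize $H$ over the admissible pairs. We call $\mathcal C$ \emph{consistent} if some admissible pair has $Q\in\mathcal S(\Gamma)$, and \emph{weakly consistent} if some admissible pair has $Q$ irreducible. For $\mathcal C=\{\pi\}$, consistency is the condition $\pi\in\mathcal D(\Gamma)$ of \cite{BCD}.

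The normal cone of $\mathcal C$ at $q\in\mathcal C$ is
$$
\mathcal N(q)=\{n\in\mathbb R^M:(\pi-q)^\top n\le0,\ \forall\pi\in\mathcal C\}.
$$
It is invariant under the addition of constant vectors, and the relation $n\in\mathcal N(q)$ is preserved by limits. For $w>0$, let $\Pi(w)$ be the minimizer of $D(\cdot\|w)$ over $\mathcal C$. It is unique by strict convexity. It is positive because $\mathcal C$ meets $\Delta$ and $t\log t$ has infinite slope at zero. Hence, for $q\in\mathcal C\cap\Delta$,
\begin{equation}\label{eq.proj}
q=\Pi(w)\iff\log(w/q)\in\mathcal N(q).
\end{equation}
The algorithms access $\mathcal C$ only through $\Pi$, which is often explicit. If the probabilities $\bar\pi_i$, $i\in\mathcal A$, are prescribed and the others are free, then
\begin{equation}\label{eq.partial}
\Pi(w)_i=\bar\pi_i\quad(i\in\mathcal A),\qquad
\Pi(w)_i=\Big(1-\sum_{j\in\mathcal A}\bar\pi_j\Big)\frac{w_i}{\sum_{j\notin\mathcal A}w_j}\quad(i\notin\mathcal A).
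\end{equation}
If the masses of the blocks of a partition are prescribed, $w$ is rescaled on each block. If each probability lies in a given interval, a suitable multiple of $w$ is clipped to the intervals.

For $p,q\in\Delta$ and a stochastic matrix $Q$, we use the data-processing inequality $D(Q^\top p\|Q^\top q)\le D(p\|q)$ and Pinsker's inequality $\|p-q\|_1^2\le2D(p\|q)$. The latter implies
\begin{equation}\label{eq.jeff}
\|p-q\|_1^2\le(p-q)^\top\log(p/q).
\end{equation}

\section{Maximization of entropy and Luce scores}

For a score vector $z>0$ and $\pi\in\bar\Delta$, define
$$
P(z)=\diag(\Gamma z)^{-1}\Gamma\diag(z),\qquad
\ell(z)=\log\frac{\Gamma z}{z},\qquad
G(\pi,z)=P(z)^\top\pi-\pi .
$$
Let $D_\pi(Q\|P)=\sum_i\pi_i\sum_jq_{ij}\log(q_{ij}/p_{ij})$. On the edges, $\log p_{ij}(z)=\log z_j-\log(\Gamma z)_i$. Therefore, for every $Q\in\bar{\mathcal S}(\Gamma)$,
\begin{equation}\label{eq.id}
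\pi^\top\ell(z)=H(\pi,Q)+D_\pi(Q\|P(z))+(Q^\top\pi-\pi)^\top\log z .
\end{equation}
This identity underlies the Donsker--Varadhan variational formula \cite{DV}. The next fact is standard, and we prove it for completeness.

\begin{proposition}\label{pro.unique}
If $\mathcal C$ is weakly consistent, exactly one admissible pair $(\pi^*,P^*)$ maximizes $H$. The matrix $P^*$ is irreducible and $\pi^*>0$. Moreover, $P^*\in\mathcal S(\Gamma)$ if and only if $\mathcal C$ is consistent.
\end{proposition}

\begin{proof}
The flows $F=\diag(\pi)Q$ of admissible pairs are the nonnegative matrices supported on the edges with $F{\bf1}=F^\top{\bf1}\in\mathcal C$. They form a compact convex set. On this set, $H$ is the sum over the rows $f$ of $F$ of the continuous concave function $h(f)=-\sum_jf_j\log(f_j/\sum_lf_l)$.

Let $F^*$ be a maximizer, with $\pi^*=F^*{\bf1}$, and let $F$ be the flow of an admissible pair with irreducible $Q$. Along $F^*+t(F-F^*)$, concavity shows that no row term has right derivative $-\infty$ at $t=0$. The derivative of the $i$-th term is $+\infty$ if $\pi_i^*>0$ and $F^*_{ij}=0<F_{ij}$ for some $j$, and optimality excludes this. Thus $\pi_i^*>0$ and $q_{ij}>0$ imply $F^*_{ij}>0$, and hence $\pi_j^*>0$. Since $Q$ is irreducible, $\pi^*>0$ and $P^*$ is positive wherever $Q$ is. Finally, by the equality case of the log-sum inequality, two maximizers have proportional rows. They therefore have the same irreducible $P^*$ and the same $\pi^*$.
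\end{proof}

When $\mathcal C$ is weakly consistent, we let $H^*=H(\pi^*,P^*)$ and $\|\xi\|_*^2=\sum_i\pi_i^*\xi_i^2$. In view of \eqref{eq.id}, we also define
\begin{equation}\label{eq.J}
J(z)=D_{\pi^*}(P^*\|P(z))=\pi^{*\top}\ell(z)-H^*\ge0 .
\end{equation}
For all $z>0$ and $\pi\in\bar\Delta$,
\begin{equation}\label{eq.pert}
\|P(z)-P^*\|\le C\sqrt{J(z)},\qquad
\|\pi-\pi^*\|\le C\big(\|G(\pi,z)\|+\sqrt{J(z)}\big).
\end{equation}
The first bound is Pinsker's inequality on each row. The second follows from $(P^{*\top}-I)(\pi-\pi^*)=G(\pi,z)-(P(z)-P^*)^\top\pi$, because $P^{*\top}-I$ is injective on zero-sum vectors.

We call $(x,\pi)$, with $x>0$ and $\pi\in\mathcal C$, an \emph{equilibrium} if
\begin{equation}\label{eq.equil}
P(x)^\top\pi=\pi,\qquad\ell(x)\in\mathcal N(\pi).
\end{equation}
The existence of equilibria is tied to the nonuniqueness of the scores pointed out in \cite{BCD}. Let $\mathcal K$ be the space of vectors $g$ that are constant on the out-neighbors of each state $i$. Call this constant $\hat g_i$, and put $Bg=\hat g-g$. Then $P(z\odot e^g)=P(z)$ if and only if $g\in\mathcal K$, and in this case
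\begin{equation}\label{eq.gauge}
\ell(z\odot e^g)=\ell(z)+Bg .
\end{equation}
Since $Qg=\hat g$ for all $Q\in\bar{\mathcal S}(\Gamma)$, every stationary distribution on the graph lies in the subspace $\mathcal L=(B\mathcal K)^\perp$. We call $\mathcal C$ \emph{regular} if it is a polytope or if $\mathcal C\subset\mathcal L$.

Normalized scores are unique exactly when $\dim\mathcal K=1$. In that case $\mathcal L=\mathbb R^M$ and every information set is regular. This covers aperiodic undirected graphs and graphs with all self-loops. On any graph, a consistent $\mathcal C$ can be replaced by the regular set $\mathcal C\cap\mathcal L$, which has the same admissible pairs but a different projection.

\begin{proposition}\label{pro.equil}
(i) If $(x,\bar\pi)$ is an equilibrium, then $\mathcal C$ is consistent, $\bar\pi=\pi^*$ and $P(x)=P^*$. Moreover, for all $\pi\in\mathcal C$ and $z>0$,
\begin{equation}\label{eq.mono}
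(\pi-\pi^*)^\top\ell(z)\le G(\pi,z)^\top\log(z/x)-J(z).
\end{equation}
(ii) If $\mathcal C$ is consistent and regular, an equilibrium exists.
\end{proposition}

\begin{proof}
(i) The pair $(\bar\pi,P(x))$ is admissible and $P(x)\in\mathcal S(\Gamma)$. For any admissible $(\pi,Q)$, relations \eqref{eq.id} and \eqref{eq.equil} give
$$
H(\pi,Q)\le\pi^\top\ell(x)\le\bar\pi^\top\ell(x)=H(\bar\pi,P(x)),
$$
so this pair is the maximizer. Now take $\pi\in\mathcal C$ and write \eqref{eq.id} with $Q=P(z)$, once at $z$ and once at $x$. Subtraction gives $\pi^\top\ell(z)\le\pi^\top\ell(x)+G(\pi,z)^\top\log(z/x)$. Since $\pi^\top\ell(x)\le H^*$, inequality \eqref{eq.mono} follows from \eqref{eq.J}.

(ii) The optimal flow $F^*$ is positive on the edges, so $H$ is differentiable there, with partial derivatives $-\log p^*_{ij}$. Consider the map $T(Y)=(Y{\bf1},Y^\top{\bf1})$ on real matrices supported on the edges. Its adjoint sends $(f,g)$ to the matrix with entries $f_i+g_j$ on the edges. By optimality, the gradient is orthogonal to $\ker T$, and so lies in the range of the adjoint. This means that $P^*=P(x)$ for some $x>0$.

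The kernel of the adjoint is $\{(-\hat g,g):g\in\mathcal K\}$. Hence, for $\pi\in\mathcal C\cap\mathcal L$, there is $Y$ with $T(Y)=(\pi-\pi^*,\pi-\pi^*)$. The flow $F^*+tY$ is admissible for small $t>0$, and thus
$$
0\ge-\sum_{\Gamma_{ij}=1}Y_{ij}\log p_{ij}(x)=(\pi-\pi^*)^\top\ell(x).
$$
So $\ell(x)$ is normal to $\mathcal C\cap\mathcal L$ at $\pi^*$, which settles the case $\mathcal C\subset\mathcal L$. If $\mathcal C$ is a polytope, this normal cone equals $\mathcal N(\pi^*)+B\mathcal K$ by Farkas' lemma. By \eqref{eq.gauge}, $(x\odot e^g,\pi^*)$ is then an equilibrium for some $g\in\mathcal K$.
\end{proof}

\begin{example}\label{ex.disc}
Regularity cannot be omitted in (ii). Take the graph of \cite[Example 1]{BCD} and the matrix
$$
\Gamma=\begin{bmatrix}0&1&1\\1&0&0\\0&1&1\end{bmatrix},\qquad
P({\bf1})=\begin{bmatrix}0&1/2&1/2\\1&0&0\\0&1/2&1/2\end{bmatrix}.
$$
Here $\mathcal L=\{\pi:\pi_1=\pi_2\}$. Let $\mathcal C$ be a small disc in $\Delta$, tangent to $\mathcal L$ at ${\bf1}/3$. It is consistent, with $\pi^*={\bf1}/3$, $P^*=P({\bf1})$ and $H^*=\frac23\log2$. At an equilibrium, $\ell(x)$ would be orthogonal to the tangent line, so that $\pi^\top\ell(x)=H^*$ on $\mathcal L\cap\bar\Delta$. By \eqref{eq.id}, no chain on the graph would then have entropy above $H^*$. However, the maximum entropy random walk has entropy $\log\frac{1+\sqrt5}2>H^*$.
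\end{example}

\section{Maxentropic chains under convex information}

\subsection{Computation of the maxentropic chain}

The algorithm alternates one step of the score recursion with one correction of its target. We write $\ell_k=\ell(z^{[k]})$ and $P^{[k]}=P(z^{[k]})$.

\begin{algo}\label{algo.A}\,
\begin{itemize}
\item {\bf Step 0.} The inputs are $\Gamma$ and the projection $\Pi$ onto $\mathcal C$.
\item {\bf Step 1.} Choose any $z^{[0]}>0$ and $\pi^{[0]}\in\mathcal C\cap\Delta$. Set $\nu_0=5$ and $k=0$.
\item {\bf Step 2.} Update the scores:
\begin{equation}\label{eq.score}
z^{[k+1]}=\frac{\pi^{[k]}}{\Gamma^\top\big(\pi^{[k]}/\Gamma z^{[k]}\big)}.
\end{equation}
\item {\bf Step 3.} With $s_k=\log(z^{[k+1]}/z^{[k]})$, update the gain:
$$
\nu_{k+1}=\max\big\{\nu_k+\|s_k\|^2,\ \|\log z^{[k+1]}\|^2\big\},\qquad
\eta_{k+1}=\frac1{\nu_{k+1}\log\nu_{k+1}}.
$$
\item {\bf Step 4.} Update the target:
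\begin{equation}\label{eq.target}
\pi^{[k+1]}=\Pi\Big(\pi^{[k]}\odot\exp\big(\tfrac13(\ell_{k+1}-\ell_k)+\eta_{k+1}\ell_{k+1}\big)\Big).
\end{equation}
Increase $k$ by one and return to Step 2.
\end{itemize}
\end{algo}

An iteration costs one product by $\Gamma$, one product by $\Gamma^\top$ and one projection. In the case \eqref{eq.partial}, this is linear in the number of edges. The gains are nonincreasing and smaller than $1/8$. By \eqref{eq.proj}, the pairs left unchanged by Steps 2 and 4 are the equilibria \eqref{eq.equil}, whatever the value of the gain.

\begin{theorem}\label{th.main}
Let $\Gamma$ be irreducible and let $\mathcal C$ be an information set. For every initialization of Algorithm~\ref{algo.A}, the following statements hold.
\begin{itemize}
\item[(a)] If $\mathcal C$ is weakly consistent, then $(\pi^{[k]},P^{[k]})$ converges to the maxentropic pair $(\pi^*,P^*)$.
\item[(b)] If $\mathcal C$ is consistent and regular, there are an equilibrium $(x,\pi^*)$ and constants $C$ and $\lambda<1$, depending on the data and on the initialization, such that
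$$
\|\log(z^{[k]}/x)\|+\|\pi^{[k]}-\pi^*\|\le C\lambda^k,\qquad\forall k.
$$
\item[(c)] If $\mathcal C$ is not consistent, the ratio $\max_iz_i^{[k]}/\min_iz_i^{[k]}$ is unbounded.
\end{itemize}
In particular, for regular $\mathcal C$, the state $(z^{[k]},\pi^{[k]})$ converges to an equilibrium if and only if $\mathcal C$ is consistent.
\end{theorem}

If $\mathcal C=\{\pi\}$, Step 4 has no effect and \eqref{eq.score} is the recursion of \cite{BCD}. Since a point is a polytope, Theorem~1 of \cite{BCD} is a special case of the last statement. Part (a) also covers situations without any equilibrium, such as Example~\ref{ex.disc}.

The proof rests on a dissipation inequality that needs no consistency assumption. Define
$$
c_k=P^{[k]\top}\pi^{[k]},\qquad
r_k=\pi^{[k]}\odot\frac{\Gamma z^{[k+1]}}{\Gamma z^{[k]}},\qquad
G_k=c_k-\pi^{[k]}.
$$
Since $P(z)^\top\mu=z\odot\Gamma^\top(\mu/\Gamma z)$ for any vector $\mu$, equation \eqref{eq.score} gives
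\begin{equation}\label{eq.rel}
s_k=\log\frac{\pi^{[k]}}{c_k},\qquad
P^{[k+1]\top}r_k=\pi^{[k]},\qquad
\ell_{k+1}-\ell_k=\log\frac{r_k}{\pi^{[k]}}+\log\frac{c_k}{\pi^{[k]}}.
\end{equation}
In particular $c_k,r_k\in\Delta$, and $\|G_k\|_1\le\|s_k\|$ by \eqref{eq.jeff}. For $k\ge1$, let
\begin{align}
m_k&=\log\frac{\pi^{[k-1]}}{\pi^{[k]}}+\frac{\ell_k-\ell_{k-1}}3
=\frac13\Big(\log\frac{\pi^{[k-1]}}{\pi^{[k]}}+\log\frac{r_{k-1}}{\pi^{[k]}}+\log\frac{c_{k-1}}{\pi^{[k]}}\Big),\label{eq.m}\\
E_k&=\tfrac13\big(D(\pi^{[k]}\|\pi^{[k-1]})+D(\pi^{[k]}\|r_{k-1})+D(\pi^{[k]}\|c_{k-1})\big).\nonumber
\end{align}
By \eqref{eq.proj}, the update \eqref{eq.target} means that
\begin{equation}\label{eq.normal}
m_k+\eta_k\ell_k\in\mathcal N(\pi^{[k]}).
\end{equation}

\begin{lemma}\label{le.diss}
For $\pi\in\mathcal C$, let $\Phi_k(\pi)=D(\pi\|\pi^{[k]})+\frac13\pi^\top\ell_k$. Then, for $k\ge1$,
\begin{gather}
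\Phi_k(\pi)-\Phi_{k-1}(\pi)\le-E_k+\eta_k(\pi^{[k]}-\pi)^\top\ell_k,\label{eq.diss}\\
D(\pi^{[k]}\|\pi^{[k-1]})+D(c_k\|\pi^{[k-1]})\le3E_k,\qquad\|G_k\|_1^2\le12E_k.\label{eq.res}
\end{gather}
\end{lemma}

\begin{proof}
The first expression in \eqref{eq.m} gives $\pi^\top m_k=\Phi_k(\pi)-\Phi_{k-1}(\pi)$, and the second gives $\pi^{[k]\top}m_k=-E_k$. So \eqref{eq.diss} is a restatement of \eqref{eq.normal}. Data processing through $P^{[k]}$ and \eqref{eq.rel} give $D(c_k\|\pi^{[k-1]})\le D(\pi^{[k]}\|r_{k-1})$, which proves the first bound in \eqref{eq.res}. The second follows from Pinsker's inequality and $\|G_k\|_1^2\le2\|\pi^{[k]}-\pi^{[k-1]}\|_1^2+2\|c_k-\pi^{[k-1]}\|_1^2$.
\end{proof}

We also note that \eqref{eq.id}, with $Q=P^{[k]}$, and Step 3 imply
\begin{equation}\label{eq.Lk}
\pi^{[k]\top}\ell_k\le H(\pi^{[k]},P^{[k]})+\sqrt{\nu_k}\,\|G_k\|_1,\qquad k\ge1.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th.main}]
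In parts (a) and (b), put $J_k=J(z^{[k]})$ and consider the Lyapunov-like function
$$
V_k=\Phi_k(\pi^*)-\tfrac13H^*=D(\pi^*\|\pi^{[k]})+\tfrac13J_k\ge0 .
$$
Since $\pi^*>0$, the conclusion of (a) is equivalent to $V_k\to0$.

\medskip\noindent
\emph{Part (a), bounded $\nu_k$.} In this case $\log z^{[k]}$ is bounded, $s_k\to0$, $G_k\to0$, and $\eta_k$ has a positive limit. Take any subsequence along which $z^{[k]}$ converges, say to $x>0$. Along it, $z^{[k-1]}\to x$ as well. Since $G_k\to0$, both $\pi^{[k]}$ and $\pi^{[k-1]}$ tend to the unique stationary distribution $\bar\pi>0$ of $P(x)$. Hence $m_k\to0$ along the subsequence, and \eqref{eq.normal} gives $\ell(x)\in\mathcal N(\bar\pi)$. By Proposition~\ref{pro.equil}(i), $(\bar\pi,P(x))=(\pi^*,P^*)$. As the subsequence was arbitrary, the claim follows.

\medskip\noindent
\emph{Part (a), $\nu_k\to\infty$.} Fix $\varepsilon>0$. The compact subset of $\mathcal C\times\bar{\mathcal S}(\Gamma)$ where $H\ge H^*+\varepsilon$ contains no admissible pair. So there is $C_\varepsilon$ such that
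$$
H(\pi,Q)\le H^*+\varepsilon+C_\varepsilon\|Q^\top\pi-\pi\|_1\quad\text{on }\mathcal C\times\bar{\mathcal S}(\Gamma).
$$
Combining this with \eqref{eq.J} and \eqref{eq.diss}--\eqref{eq.Lk}, we obtain
\begin{align*}
V_k-V_{k-1}&\le-E_k-\eta_kJ_k+\varepsilon\eta_k+\eta_k(C_\varepsilon+\sqrt{\nu_k})\sqrt{12E_k}\\
&\le-\tfrac12E_k-\eta_kJ_k+\varepsilon\eta_k+6\eta_k^2(C_\varepsilon+\sqrt{\nu_k})^2 .
\end{align*}
Since $\eta_k\nu_k=1/\log\nu_k\to0$, for each $\varepsilon>0$ and all large $k$ we have
\begin{equation}\label{eq.drift}
V_k-V_{k-1}\le-\tfrac12E_k-\eta_kJ_k+2\varepsilon\eta_k .
\end{equation}

We claim that $\sum_k\eta_k=\infty$. Otherwise, \eqref{eq.drift} shows that $V_k$ is bounded and $\sum_kE_k<\infty$. The entries of $\pi^{[k]}$ are then bounded away from zero, and $G_k\to0$. Thus $\|s_k\|\le C\|G_k\|_1$, and $\sum_k\|s_k\|^2<\infty$. By the Cauchy--Schwarz inequality, $\|\log z^{[k]}\|^2\le Ck$, and hence $\nu_k\le Ck$, for $k\ge1$. Since $\sum_{k\ge2}1/(k\log k)$ diverges, this is a contradiction.

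Now fix $v>0$. By \eqref{eq.pert} and \eqref{eq.res}, there is $\theta>0$ such that $V_k>v$ implies $E_k+J_k\ge\theta$. Use \eqref{eq.drift} with $\varepsilon=\theta/4$, and recall that $\eta_k<1/2$. For all large $k$,
$$
V_k\le\max\{v,\ V_{k-1}-\theta\eta_k/2\}.
$$
Since $\sum_k\eta_k=\infty$, the sequence enters $[0,v]$ and stays there. Therefore $V_k\to0$.

\medskip\noindent
\emph{Part (b), an augmented inequality.} The function $V_k$ is insensitive to changes of $\log z^{[k]}$ along $\mathcal K$, so we add a quadratic term. By (a), $\pi^{[k]}$ and $c_k$ tend to $\pi^*$. Then $s_k\to0$, $r_k\to\pi^*$ and $E_k\to0$. As $p,q\in\Delta$ tend to $\pi^*$,
$$
D(p\|q)=\big(\tfrac12+o(1)\big)\|\log(p/q)\|_*^2 .
$$
Writing $s_k=\log(\pi^{[k]}/\pi^{[k-1]})-\log(c_k/\pi^{[k-1]})$ and using \eqref{eq.res}, we get $\|s_k\|_*^2\le(12+o(1))E_k$. Together with \eqref{eq.m} and \eqref{eq.pert}, this gives, for all large $k$,
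\begin{equation}\label{eq.local}
\|s_k\|_*^2\le13E_k,\qquad\|m_k\|^2\le CE_k,\qquad
\|\pi^{[k]}-\pi^*\|^2+V_k\le C(E_k+J_k).
\end{equation}
Let $(x,\pi^*)$ be any equilibrium, which exists by Proposition~\ref{pro.equil}(ii), and put $\xi_k=\log(z^{[k]}/x)$. Since $\xi_{k+1}=\xi_k+s_k$, inequalities \eqref{eq.diss} and \eqref{eq.mono} yield
$$
V_k-V_{k-1}+\frac{\eta_k}2\big(\|\xi_{k+1}\|_*^2-\|\xi_k\|_*^2\big)
\le-E_k-\eta_kJ_k+\frac{\eta_k}2\|s_k\|_*^2+\eta_k(G_k+\pi^*\odot s_k)^\top\xi_k .
$$
The third term on the right is at most $\frac{13}{16}E_k$, because $\eta_k<1/8$. Moreover, $G_k=\pi^{[k]}\odot(e^{-s_k}-{\bf1})$, so that
$$
G_k+\pi^*\odot s_k=(\pi^*-\pi^{[k]})\odot s_k+O(\|s_k\|^2).
$$
By \eqref{eq.local}, the fourth term is therefore at most
$$
C\eta_k\|\xi_k\|_*\sqrt{E_k(E_k+J_k)}\le C\sqrt{\eta_k}\,\|\xi_k\|_*\,(E_k+\eta_kJ_k).
$$
We conclude that there are $k_0$ and $\delta>0$, both independent of $x$, with the following property. If $k\ge k_0$ and $\eta_k\|\xi_k\|_*^2\le\delta$, then
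\begin{equation}\label{eq.aug}
V_k+\frac{\eta_k}2\|\xi_{k+1}\|_*^2\le V_{k-1}+\frac{\eta_k}2\|\xi_k\|_*^2-\frac18(E_k+\eta_kJ_k).
\end{equation}

\medskip\noindent
\emph{Part (b), the gain does not vanish.} Fix $x$ and assume that $\nu_k\to\infty$. Then $\eta_k\|\xi_k\|_*^2\le C/\log\nu_k\to0$, so \eqref{eq.aug} holds for all large $k$. With $U_k=V_k+\frac{\eta_k}2\|\xi_{k+1}\|_*^2\ge0$, it implies
$$
U_k\le U_{k-1}-\tfrac18E_k-\tfrac12(\eta_{k-1}-\eta_k)\|\xi_k\|_*^2 .
$$
Hence the sequences $\|s_k\|^2$ and $(\eta_{k-1}-\eta_k)\|\xi_k\|_*^2$ are summable. Consider the increment $\log\log\nu_k-\log\log\nu_{k-1}$. If $\nu_k=\nu_{k-1}+\|s_{k-1}\|^2$, it is at most $\|s_{k-1}\|^2$. Otherwise $\nu_k=\|\log z^{[k]}\|^2$, which for large $k$ gives $\nu_k\le C\|\xi_k\|_*^2$. In that case the increment is
$$
\int_{\nu_{k-1}}^{\nu_k}\frac{dt}{t\log t}
\le\nu_k\int_{\nu_{k-1}}^{\nu_k}\frac{1+\log t}{(t\log t)^2}\,dt
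=\nu_k(\eta_{k-1}-\eta_k)\le C(\eta_{k-1}-\eta_k)\|\xi_k\|_*^2 .
$$
The increments are thus summable, which contradicts $\nu_k\to\infty$. So $\inf_k\eta_k>0$.

\medskip\noindent
\emph{Part (b), geometric convergence.} Let $\mathcal Z$ be the closed set of vectors $\log x$ such that $(x,\pi^*)$ is an equilibrium. Let $\rho_k$ be the $\|\cdot\|_*$-distance from $\log z^{[k]}$ to $\mathcal Z$. By \eqref{eq.normal} and (a), Lemma~\ref{le.error} in the Appendix applies for large $k$, with $e=m_k/\eta_k$. With \eqref{eq.res} and \eqref{eq.local}, it gives
$$
\rho_k\le C\sqrt{E_k}\to0,\qquad\rho_{k+1}\le\rho_k+\|s_k\|_*\le C\sqrt{E_k}.
$$
For each large $k$, we may therefore apply \eqref{eq.aug} with the point of $\mathcal Z$ nearest to $\log z^{[k]}$. Setting $W_k=V_k+\frac{\eta_k}2\rho_{k+1}^2$ and using $\eta_k\le\eta_{k-1}$, we find
$$
W_k\le W_{k-1}-\tfrac18(E_k+\eta_kJ_k),\qquad W_k\le C(E_k+J_k).
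$$
Since $\inf_k\eta_k>0$, it follows that $W_k\le C(W_{k-1}-W_k)$, so $W_k$ decays geometrically. The same is then true of $V_k$, $\rho_k$, $E_k$ and $\|s_k\|$. Thus $\log z^{[k]}$ converges geometrically to a point of $\mathcal Z$, and $\pi^{[k]}$ converges geometrically to $\pi^*$.

\medskip\noindent
\emph{Part (c).} Assume that the ratio is bounded. Then $\ell_k$ is bounded, and $P^{[k]}$ stays in a compact subset of $\mathcal S(\Gamma)$. If $\nu_k$ is bounded, then $G_k\to0$. If not, then $\eta_k\to0$. For a fixed $\pi\in\mathcal C$, the sequence $\Phi_k(\pi)$ is bounded below, and by \eqref{eq.diss} its increments are at most $-E_k+o(1)$. This forces $\liminf_kE_k=0$. In both cases $G_k\to0$ along a subsequence. Any limit point of $(\pi^{[k]},P^{[k]})$ along it is an admissible pair with matrix in $\mathcal S(\Gamma)$, so $\mathcal C$ is consistent.
\end{proof}

The proof explains the form of the gain. The condition $\eta_k\nu_k\to0$ makes the error terms negligible. The divergence of $\int^\infty dt/(t\log t)$ prevents the algorithm from stalling in (a), and the scores from escaping in (b).

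\begin{remark}
Theorem~\ref{th.main} holds, with the same proof, for any irreducible nonnegative matrix $\Gamma$, if $\log q_{ij}$ is replaced by $\log(q_{ij}/\Gamma_{ij})$ in $H$. Indeed, this adds a linear function of the flow, and \eqref{eq.id} is unchanged. For a stochastic $\Gamma$, the maximizer is the admissible chain closest to $\Gamma$ in relative entropy rate.
\end{remark}

\begin{remark}
The nested procedure of \cite{BCD} runs the score recursion on $\Psi(\beta)=\Gamma_a+\Gamma_{au}(\beta I-\Gamma_u)^{-1}\Gamma_{ua}$. Here the subscripts refer to assigned and unassigned states, and $\beta$ exceeds the spectral radius of $\Gamma_u$. It is conjectured there that a failure of this inner recursion does not depend on $\beta$ and is due to inconsistent data. This is true, and it follows from the preceding remark or from classical scaling theory. The positive entries of $\Psi(\beta)$ mark the pairs of assigned states joined by a path whose interior states are unassigned. This pattern does not depend on $\beta$, and convergence depends on $\Psi(\beta)$ only through its pattern. For consistent data, a compatible chain in $\mathcal S(\Gamma)$, observed only on the assigned states, has this pattern and a stationary distribution proportional to the assigned probabilities. The inner recursion then converges.
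\end{remark}

\subsection{Certification of incompatible data}

Part (c) detects inconsistency only in the limit. When there is no admissible pair, the same iterates provide a finite proof of this fact. Define
$$
b_n=\tfrac13\ell_n+\sum_{k=1}^n\eta_k\ell_k .
$$
By \eqref{eq.id}, every stationary distribution $\mu$ of a matrix in $\bar{\mathcal S}(\Gamma)$ satisfies $\mu^\top b_n\ge0$. The inequality $\max_{\pi\in\mathcal C}\pi^\top b_n<0$ is thus a certificate that no admissible pair exists.

\begin{proposition}\label{pro.cert}
Assume that there is no admissible pair, and let $\varepsilon>0$ be the minimum of $\|Q^\top\pi-\pi\|_1$ over $\mathcal C\times\bar{\mathcal S}(\Gamma)$. If $z^{[0]}={\bf1}$ and $\pi^{[0]}=\Pi({\bf1})$, then
$$
\max_{\pi\in\mathcal C}\pi^\top b_n\le\frac43\log M-\frac{n\varepsilon^2}{24}+\frac{4+\log M}{\varepsilon^2}\log\log(5+n\varepsilon^2).
$$
In particular, $b_n$ is a certificate for all large $n$.
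\end{proposition}

\begin{proof}
Let $\pi\in\mathcal C$. By \eqref{eq.proj}, $D(\pi\|\pi^{[0]})\le-\pi^\top\log\pi^{[0]}\le-\pi^{[0]\top}\log\pi^{[0]}\le\log M$. Hence $\Phi_0(\pi)\le\frac43\log M$. By \eqref{eq.Lk} and \eqref{eq.res},
$$
\eta_k\pi^{[k]\top}\ell_k\le\eta_k\log M+\tfrac12E_k+6\eta_k^2\nu_k\le\tfrac12E_k+(4+\log M)\eta_k .
$$
Summing \eqref{eq.diss} therefore gives
$$
\pi^\top b_n\le\tfrac43\log M-\tfrac12\sum_{k=1}^nE_k+(4+\log M)\sum_{k=1}^n\eta_k .
$$
Finally, $\|s_k\|\ge\|G_k\|_1\ge\varepsilon$, so that $E_k\ge\varepsilon^2/12$ and $\nu_k\ge5+k\varepsilon^2$. Comparison with an integral bounds the last sum by $\varepsilon^{-2}\log\log(5+n\varepsilon^2)$.
\end{proof}

\section{Graphs with unique normalized scores}

In this section, $\dim\mathcal K=1$ and $\mathcal C$ is any consistent information set. Let $(x^*,\pi^*)$ be an equilibrium, and put $a^*=\pi^*/\Gamma x^*$. Let $\sigma$ be the $\|\cdot\|_*$-norm of $P^*$ on the vectors with zero $\pi^*$-mean. It is the second singular value of $\diag(\pi^*)^{1/2}P^*\diag(\pi^*)^{-1/2}$. By Jensen's inequality, $\|P^*\xi\|_*\le\|\xi\|_*$, with equality only for $\xi\in\mathcal K$. Hence $\sigma<1$.

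To obtain an explicit rate, consider the two-sided recursion on $\Delta\times\Delta$ given by
\begin{equation}\label{eq.two}
q=\Pi(\Gamma^\top a\odot\Gamma x),\qquad
a^+\propto\frac q{\Gamma x},\qquad x^+\propto\frac q{\Gamma^\top a}.
\end{equation}
For $\mathcal C=\{\pi\}$, two steps of \eqref{eq.two} make one step of \eqref{eq.score}. For $\mathcal C=\bar\Delta$, it is the power method for the left and right eigenvectors of $\Gamma$. In the case \eqref{eq.partial}, it scales on the assigned states and propagates on the others, in the spirit of \cite{Teh}. On its own, however, it does not extend the theorem of \cite{BCD}.

\begin{example}\label{ex.div}
Let
$$
\Gamma=\begin{bmatrix}0&1&0\\0&1&1\\1&0&1\end{bmatrix},\qquad
\mathcal C=\{\pi\in\bar\Delta:\pi_1=1/5\}.
$$
Here $\dim\mathcal K=1$, and a flow of $1/5$ on each edge shows that $\mathcal C$ is consistent. With $T=(a_1+a_2)(x_2+x_3)+(a_2+a_3)(x_1+x_3)$, recursion \eqref{eq.two} reads
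$$
a^+\propto\Big(\frac T{4x_2},\ a_1+a_2,\ a_2+a_3\Big),\qquad
x^+\propto\Big(\frac T{4a_3},\ x_2+x_3,\ x_1+x_3\Big).
$$
Use as coordinates the ratios $A=a_1/a_2$, $\bar A=a_2/a_3$, $X=x_1/x_3$, $\bar X=x_3/x_2$, and let $R$ be the smallest of them. Up to factors $1+O(1/R)$,
$$
A^+=\frac{\bar X(A+X)}{4A},\qquad X^+=\frac{\bar A(A+X)}{4X},\qquad\bar A^+=A,\qquad\bar X^+=X.
$$
Put $t=\log(A/X)$ and $\omega=\frac12\log(AX)$, and define $\bar t$ and $\bar\omega$ likewise. Up to additive errors $O(1/R)$,
$$
t^+=-t-\bar t,\qquad\bar t^+=t,\qquad
\omega^+=\bar\omega+\log\frac{\cosh(t/2)}2,\qquad\bar\omega^+=\omega .
$$
The linear map acting on $(t,\bar t)$ has order three, so its powers are bounded. One of its orbits is $(6,6)$, $(-12,6)$, $(6,-12)$.

Start from $t=\bar t=6$ and $\omega=\bar\omega=L$, with $L$ large. We claim that, at each step $k$, the pair $(t,\bar t)$ is within distance $1$ of this orbit and $\min\{\omega,\bar\omega\}\ge L-1+\lfloor k/2\rfloor$. As long as this holds, $\log R\ge L-8+\lfloor k/2\rfloor$, so the errors committed so far sum to $O(e^{-L})$, uniformly in $k$. Also $|t|\ge5$, so that $\log(\cosh(t/2)/2)>1$. For $L$ large enough, the claim then holds at the next step. Hence $x_1/x_3\to\infty$, although the data are consistent.
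\end{example}

We therefore let Algorithm~\ref{algo.A} supply the starting point.

\begin{algo}\label{algo.B}\,
\begin{itemize}
\item {\bf Step 1.} Initialize Algorithm~\ref{algo.A}.
\item {\bf Step 2.} Start \eqref{eq.two} from $a\propto\pi^{[k]}/\Gamma z^{[k]}$ and $x\propto z^{[k]}$. Continue this run as long as its $j$-th step, $j=1,2,\ldots$, changes each entry of $\log a$ and $\log x$ by at most $j^{-2}$.
\item {\bf Step 3.} At the first violation, discard the run, perform one iteration of Algorithm~\ref{algo.A} and return to Step 2.
\end{itemize}
\end{algo}

We measure the error by
$$
d(a,x)^2=\var\big(\log(a/a^*)\big)+\var\big(\log(x/x^*)\big),
$$
where $\var$ is the variance under $\pi^*$.

\begin{theorem}\label{th.rate}
Let $\Gamma$ be irreducible with $\dim\mathcal K=1$, and let $\mathcal C$ be a consistent information set.
\begin{itemize}
\item[(i)] There are $\delta>0$ and $C$, depending only on $P^*$, such that $d(a,x)\le\delta$ implies
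$$
d(a^+,x^+)^2\le\sigma^2d(a,x)^2+Cd(a,x)^3 .
$$
\item[(ii)] For every initialization, Algorithm~\ref{algo.B} discards finitely many runs. The errors $d_j$ of the last run satisfy $\limsup_jd_j^{1/j}\le\sigma$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Write $d=d(a,x)$. Rescaling $a$ and $x$ affects neither $q$ nor the errors. So we may assume that $\alpha=\log(a/a^*)$ and $\xi=\log(x/x^*)$ have zero mean, and we may omit the normalization in \eqref{eq.two}. Let $\tilde P$, with $\tilde p_{ji}=\pi_i^*p^*_{ij}/\pi_j^*$, be the adjoint of $P^*$ for the inner product $\langle\cdot,\cdot\rangle_*$ of the norm $\|\cdot\|_*$. Define
$$
u=\log\frac{\Gamma^\top a}{\Gamma^\top a^*}=\log(\tilde Pe^\alpha),\qquad
v=\log\frac{\Gamma x}{\Gamma x^*}=\log(P^*e^\xi),\qquad y=\log\frac q{\pi^*}.
$$
Then $u=\tilde P\alpha+O(d^2)$ and $v=P^*\xi+O(d^2)$, so $\|u\|_*^2+\|v\|_*^2\le\sigma^2d^2+O(d^3)$.

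Since $\Gamma^\top a^*=\pi^*/x^*$, condition \eqref{eq.proj} reads $\ell(x^*)+u+v-y\in\mathcal N(q)$. Together with $\ell(x^*)\in\mathcal N(\pi^*)$, this gives
$$
(q-\pi^*)^\top(u+v-y)\ge0 .
$$
By \eqref{eq.jeff}, it follows that $\|q-\pi^*\|_1\le\|u+v\|=O(d)$. Hence $y=O(d)$ and $q-\pi^*=\pi^*\odot y+O(d^2)$, so that $\langle y,u+v-y\rangle_*\ge-Cd^3$. The new logarithmic errors are $y-v$ and $y-u$. Therefore
$$
d(a^+,x^+)^2\le\|y-v\|_*^2+\|y-u\|_*^2
=\|u\|_*^2+\|v\|_*^2-2\langle y,u+v-y\rangle_*\le\sigma^2d^2+Cd^3 .
$$

(ii) Assume that every run is discarded. By Theorem~\ref{th.main}(b), the initial error $d_0$ of the $k$-th run tends to zero with $k$. For $d_0$ small, (i) gives $d_j\le\gamma^jd_0$, with $\gamma=(1+\sigma)/2$. Moreover, $\|\log(x/x')\|^2\le C\var(\log(x/x'))$ for $x,x'\in\Delta$. So the $j$-th step has size at most $C\gamma^jd_0$. For large $k$, this is below $j^{-2}$ for all $j$, a contradiction.

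Thus some run never ends. Its steps are summable, so it converges to a positive pair $(a,x)$. Passing to the limit in \eqref{eq.two} and \eqref{eq.proj}, we find a vector $q\in\mathcal C$ with
$$
q=\frac{a\odot\Gamma x}{a^\top\Gamma x}=\frac{x\odot\Gamma^\top a}{a^\top\Gamma x},\qquad
\log\frac{\Gamma^\top a\odot\Gamma x}q\in\mathcal N(q).
$$
These relations give $P(x)^\top q=q$ and $\ell(x)\in\mathcal N(q)$. By Proposition~\ref{pro.equil}(i) and $\dim\mathcal K=1$, we have $d_j\to0$. The rate now follows from (i).
\end{proof}

The last step in (i) is the reflection argument of Peaceman--Rachford splitting \cite{Lions}. It needs neither smoothness of $\mathcal C$ nor strict complementarity. The factor $\sigma$ in (i) cannot be lowered. For $\mathcal C=\{\pi^*\}$, the linearization of \eqref{eq.two} is $(\alpha,\xi)\mapsto(-P^*\xi,-\tilde P\alpha)$, whose spectral radius on zero-mean vectors is $\sigma$. Among all information sets with the same maxentropic chain, full information is thus a worst case for the local rate of \eqref{eq.two}.

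A step of \eqref{eq.two} uses as many matrix-vector products as a step of Sinkhorn's algorithm with target $\pi^*$, whose asymptotic factor is $\sigma^2$ \cite{Knight,Qu}. In this sense, not knowing $\pi^*$ at most doubles the asymptotic number of products per digit of accuracy.

\section{Concluding remarks}

The equivalence between consistency and convergence of the score recursion does not require the stationary distribution to be known. With one projection per step, it extends to every regular information set, and it comes with geometric convergence.

Some questions are left open. The factor $\lambda$ in Theorem~\ref{th.main}(b) is not explicit. The explicit factor of Theorem~\ref{th.rate} is asymptotic and requires unique normalized scores, and we give no bound on the work spent on discarded runs. When admissible chains exist but all of them are reducible, only part (c) of Theorem~\ref{th.main} applies. Finally, we do not know whether a universal constant gain would suffice in Algorithm~\ref{algo.A}.

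\section*{Appendix}
\subsection*{Distance from the set of equilibria}

We use Hoffman's theorem \cite{Hoffman}. It states that, for every matrix $A$, there is a constant $C$ with the following property: if the system $Ag\le b$ has a solution, the distance from any vector $g$ to the solution set is at most $C\|(Ag-b)_+\|$. The constant does not depend on $b$.

\begin{lemma}\label{le.error}
Let $\mathcal C$ be consistent and regular, and let $\rho(z)$ be the $\|\cdot\|_*$-distance from $\log z$ to $\mathcal Z$. There are $\delta>0$ and $C$ such that, if $\pi\in\mathcal C$, $z>0$ and $e\in\mathbb R^M$ satisfy $\|\pi-\pi^*\|+J(z)\le\delta$ and $\ell(z)+e\in\mathcal N(\pi)$, then
$$
\rho(z)\le C\big(\|e\|+\|G(\pi,z)\|\big).
$$
\end{lemma}

\begin{proof}
Put $J=J(z)$ and $\varepsilon=\|e\|+\|G(\pi,z)\|$. Let $\log x$ be the point of $\mathcal Z$ nearest to $\log z$. By Proposition~\ref{pro.equil}(i) and \eqref{eq.gauge},
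$$
\mathcal Z=\log x+\mathcal G,\qquad\mathcal G=\{g\in\mathcal K:\ell(x)+Bg\in\mathcal N(\pi^*)\}.
$$
Write $\xi=\log(z/x)=g+\xi'$, with $g\in\mathcal K$ and $\xi'\in\mathcal K^\perp$. If $j$ and $j'$ are out-neighbors of a state $i$, then
$$
\xi_j-\xi_{j'}=\log\frac{p_{ij}(z)}{p^*_{ij}}-\log\frac{p_{ij'}(z)}{p^*_{ij'}}.
$$
For small $\delta$, this is $O(\sqrt J)$ by \eqref{eq.pert}. The common kernel of these differences is $\mathcal K$, so $\|\xi'\|\le C\sqrt J$. Moreover, \eqref{eq.gauge} gives $\|\ell(z)-\ell(x)-Bg\|\le2\|\xi'\|$.

If $\mathcal C\subset\mathcal L$, then $\mathcal G=\mathcal K$, and so $g\in\mathcal G$. If $\mathcal C$ is a polytope, then for small $\delta$ every constraint active at $\pi$ is active at $\pi^*$. Hence $\ell(z)+e\in\mathcal N(\pi)\subset\mathcal N(\pi^*)$. The set $\mathcal G$ is defined in $\mathcal K$ by the inequalities $(p-\pi^*)^\top(\ell(x)+Bg)\le0$, where $p$ ranges over the vertices of $\mathcal C$. Our vector $g$ violates them by at most $C(\sqrt J+\varepsilon)$, and only their constant terms depend on $x$. By Hoffman's theorem, $g$ is within distance $C(\sqrt J+\varepsilon)$ of $\mathcal G$. In both cases,
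\begin{equation}\label{eq.rho}
\|\xi\|_*=\rho(z)\le C(\sqrt J+\varepsilon).
\end{equation}
Finally, $(\pi-\pi^*)^\top(\ell(z)+e)\ge0$. Using \eqref{eq.mono}, and then \eqref{eq.rho} and \eqref{eq.pert}, we obtain
$$
J\le G(\pi,z)^\top\xi+(\pi-\pi^*)^\top e\le C\varepsilon(\sqrt J+\varepsilon).
$$
Hence $\sqrt J\le C\varepsilon$, and the claim follows from \eqref{eq.rho}.
\end{proof}

\end{document}
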